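# The Effective Sample Size of a Markov Chain for All Symmetric Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The m-out-of-n bootstrap sees a sample only through its empirical distribution. So do sample quantiles, U-statistics and M-estimators. Under Markov sampling, guarantees for such procedures are usually proved one procedure at a time.

We prove one comparison that covers them all. Consider a stationary Markov chain with invariant law $\pi$, a spectral gap, and a transition density with finite moments of every order. For every $n$ and every permutation-invariant event $A$,
$$\mathbb P\big((X_1,\dots,X_n)\in A\big)\le C\,\pi^{n}(A)^{\theta},$$
where $C$ depends on neither $n$ nor $A$. We determine the supremum of the admissible $\theta$: it equals the exponent that governs Chernoff bounds for sums. We also characterize, among all stationary Markov chains, those that satisfy the inequality for some $\theta>0$, and we give explicit constants for positive reversible chains. Applications include quantiles and their bootstrap, random walk Metropolis–Hastings, and offline MDPs.

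## 1 Introduction

Banerjee and Chakrabarty (2025) study the Studentized m-out-of-n bootstrap for quantiles, with the aim of obtaining distribution-free inference for MCMC and reinforcement learning. They first prove a central limit theorem for independent data. They then repeat the argument for regenerative Markov chains, using a Dvoretzky–Kiefer–Wolfowitz (DKW) inequality that loses a factor $\log n$ in the exponent. They leave open a Markovian Edgeworth expansion and the extension to U- and M-estimators.

Their resampling scheme ignores the order of the observations. This suggests comparing the unordered trajectory with an independent sample directly, without reference to any statistic.

The Gaussian autoregression $X_{t+1}=\lambda X_t+\sqrt{1-\lambda^2}\,\xi_t$, with $0<\lambda<1$, illustrates what such a comparison can give. We show that **every** permutation-invariant event with probability $e^{-x}$ under independent sampling has probability at most
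$$\exp\Big(-\frac{1-\lambda}{1+\lambda}\,x+2\sqrt x\Big)$$
under the stationary chain, for every $n$. The coefficient of $x$ cannot be improved. It is the familiar effective sample size factor of the sample mean.

Our contributions are the following.

- **The exact exponent.** The best exponent for all symmetric events equals the best exponent for sums (Theorem 1). Neither reversibility nor a minorization condition is assumed.
- **A complete characterization.** A positive exponent exists if and only if the transition operator is Hilbert–Schmidt, strictly contracts centered functions, and has a hyperbounded power (Theorem 2).
- **Explicit constants.** For positive reversible chains the constant is a product over the eigenvalues (Theorem 3). For small m-out-of-n subsamples the exponent can be taken arbitrarily close to one (Proposition 1).

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 states the results with proof sketches. Section 5 gives applications, and Section 6 discusses limitations. Full proofs are in the appendices.

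## 2 Background and Related Research

Concentration theory for Markov chains is organized by the form of the statistic. Sharp Hoeffding bounds for sums are due to León and Perron (2004) and Fan, Jiang and Sun (2021). Adamczak (2008) and Bertail and Portier (2019) treat suprema of empirical processes. Paulin (2015) treats functions with bounded differences, and Duchemin, De Castro and Lacour (2023) treat U-statistics. DKW inequalities appear in Kontorovich and Weiss (2014) and Jerison (2026). These results cover many chains that ours do not, but each uses the structure of its statistic. Blocking (Yu, 1994) applies to arbitrary statistics of well-separated blocks, rather than of the whole sample.

Closest in form is the work of Esposito and Mondelli (2024). They bound the probability of an arbitrary event by a power of its probability under independence, multiplied by a Hellinger integral. For a dependent stationary chain, that integral grows exponentially in $n$.

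Closest in method is the work on permutation mixtures. Bai and Hsing (2005) and Jiao, Wu and Xu (2025) study *independent pairs* whose matching is hidden. They show that the likelihood ratio has a bounded second moment under a Hilbert–Schmidt condition and a spectral gap. Their formula is an ingredient of our Lemma 1. Tang and Polyanskiy (2023) and Han and Niles-Weed (2024) compare shuffled *independent*, non-identical variables with an i.i.d. sample. For expander walks with finitely many labels, Cohen, Peri and Ta-Shma (2021) and Golowich and Vadhan (2022) bound the additive error of symmetric tests. An additive error gives no control of small probabilities.

We also borrow three classical ideas. The first is the expansion of the indicator of a full cycle in exterior powers, used by Alon and Kozma (2013) and related to a determinant–permanent identity of Goulden and Jackson (1981). The second is the passage from hyperboundedness and a gap to hypercontractivity (Glimm, 1968). The third is the link between hypercontractivity and exponential moments of sums (Nelson, 1973; Gross, 1975).

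**Open question.** For which Markov chains do all tail bounds for symmetric statistics carry over from independent data, with a loss that does not grow with $n$? What is the smallest such loss? We know of no earlier answer on general state spaces.

## 3 Problem Statement

We write $\|\cdot\|_s$ for the $L^s$ norm under $\pi$ or under a product $\pi^n$, and $s'$ for the conjugate exponent. Constants $C,c$ may change between lines. They never depend on $n$ or on the event considered.

**Data-generating process.** Let $(X_t)$ be a stationary Markov chain on a standard Borel space $E$, with marginal law $\pi$ and transition operator $P$. Let $\mathbb P_n$ be the law of $(X_1,\dots,X_n)$. Put
$$\Pi f=\int f\,d\pi,\qquad B=P-\Pi,\qquad \lambda=\|B\|_{L^2\to L^2}.$$
By a spectral gap we mean $\lambda<1$.

A *transition density* is a nonnegative kernel that integrates to one, under $\pi$, in each variable. The transition density of the chain, when it exists, is $p=d\mathbb P_2/d\pi^2$. We write $\mathbb P_n^k$ for the law of the stationary chain with transition density $k$.

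The operator $P$ is Hilbert–Schmidt exactly when $p\in L^2$. In that case let $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $B$, and set
$$K_\varepsilon=\prod_{i\ge1}\frac{1+\lambda_i^{2\varepsilon}}{1-\lambda_i^{2\varepsilon}},\qquad K=K_1 .$$
If $\lambda<1$, then $\|p\|_2^2=1+\sum_i\lambda_i^2\le K<\infty$.

**Two exponents.** Call a measurable set or function on $E^n$ *symmetric* if it is invariant under permutations of the coordinates. Let $\theta_{\rm all}$ be the supremum of those $\theta\in(0,1]$ for which some $C$ satisfies
$$\mathbb P_n(A)\le C\,\pi^n(A)^\theta\qquad\text{for all $n$ and all symmetric }A\subset E^n. \tag{3.1}$$
Let $\theta_{\rm sum}$ be the supremum of those $\theta\in(0,1]$ for which
$$\limsup_{n\to\infty}\Big(\mathbb E\prod_{t=1}^n f(X_t)\Big)^{1/n}\le\|f\|_{1/\theta}\qquad\text{for all bounded }f\ge0. \tag{3.2}$$
An empty supremum is zero. Both conditions become weaker as $\theta$ decreases.

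Taking $f=e^g$ in (3.2) shows its meaning. The exponential moments of $\sum_t g(X_t)$ grow no faster than those of $\theta n$ independent terms, each with weight $1/\theta$. Thus $\theta_{\rm sum}\,n$ is the effective sample size for sums.

If (3.1) holds and $0<\theta_0<\theta$, then Markov's inequality and integration of the tail give
$$\mathbb E|F(X_1,\dots,X_n)|\le C\|F\|_{1/\theta_0}\qquad\text{for all symmetric }F. \tag{3.3}$$
Applying this to products shows that $\theta_{\rm all}\le\theta_{\rm sum}$ for every chain.

### 3.1 Goals

1. **Sharpness.** Prove the reverse inequality $\theta_{\rm all}\ge\theta_{\rm sum}$.
2. **Scope.** Decide exactly when $\theta_{\rm all}>0$.
3. **Constants.** Make (3.1) explicit, and quantify the gain from subsampling.

## 4 Theoretical Results

**Theorem 1.** *Suppose that $\lambda<1$ and that $p\in L^s$ for every $s<\infty$. Then*
$$\theta_{\rm all}=\theta_{\rm sum}>0 .$$

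Condition (3.2) is asymptotic and concerns one additive functional at a time. By Theorem 1, it implies a finite-sample bound for all symmetric events at once, with no polynomial factor in $n$.

**Sketch of proof.** The probability of a symmetric event under the kernel $p_z=1+z(p-1)$ is a polynomial $\varphi(z)$. We need to bound $\varphi(1)$.

**Step I.** For real $z<1$, the chain restarts at a positive rate. Permuting the segments between restarts averages out the difference between $p_z$ and a finite-state approximation. For the finite-state chain, tilting gives the desired exponent.

**Step II.** The polynomial $\varphi$ is bounded on a complex disc of radius greater than one, uniformly in $n$ and in the event. This follows from a trace formula for the shuffled trajectory.

**Step III.** The three-circles theorem carries the bound of Step I to $z=1$, with an arbitrarily small loss in the exponent. Appendix A has the details.

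### 4.1 Importance of the Conditions

The next theorem holds for every stationary Markov chain.

**Theorem 2.** *We have $\theta_{\rm all}>0$ if and only if all three of the following conditions hold.*

1. *$P$ is Hilbert–Schmidt.*
2. *$\lambda<1$.*
3. *For some $\ell\ge1$ and $2<q<\infty$, the operator $P^\ell$ is bounded from $L^{q'}$ to $L^q$.*

*In that case let $H=\|P^\ell\|_{q'\to q}$, and choose $j>\ell$ with $(q-1)H^2\lambda^{2(j-\ell)}\le1$. Put $k=2j+2$ and $\gamma=1-2/q$. Then (3.1) holds with*
$$C=1+2kK^{3/2},\qquad \theta=\frac{\gamma}{2k+\gamma}.$$

Conditions 1 and 3 hold whenever $p\in L^q$ for some $q>2$.

**Sketch of proof.** For sufficiency, we split the trajectory into $k$ layers according to time modulo $k$. The likelihood ratio is bounded by a product of $k$ kernels arranged in a cycle, and hypercontractivity along the cycle controls the tail of each factor. For necessity, we test (3.1) on confinement to small sets, on telescoping sums, and on quadratic statistics. See Appendix B.

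Each condition is needed.

- Infinitely many independent copies of the Gaussian autoregression satisfy conditions 2 and 3, by Nelson's theorem. They violate condition 1, because the eigenvalue $\lambda$ has infinite multiplicity.
- Let $X_t=(\xi_t,\xi_{t+1})$ for fair coin flips $\xi_t$. Here $p$ is bounded, and $\theta_{\rm sum}\ge1/2$ by Cauchy–Schwarz. However, the counts of $01$ and $10$ differ by at most one, so $\theta_{\rm all}=0$.
- On $[0,1]$ with uniform $\pi$, let $\mathsf E_i$ be conditional expectation given membership in $A_i=[0,e^{-i^2}]$. Put $P=\frac12\Pi+\sum_{i\ge1}2^{-i-1}\mathsf E_i$. Conditions 1 and 2 hold. However, $\mathbb P_n(A_i^n)\ge\pi(A_i)2^{-(i+1)n}$ while $\pi^n(A_i^n)=e^{-i^2n}$, so $\theta_{\rm all}=0$.

### 4.2 Explicit Constants for Positive Chains

Call the chain *positive* if $P$ is self-adjoint and positive semidefinite. Data augmentation samplers and reversible diffusions observed at regular times are positive.

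**Theorem 3.** *Let the chain be positive and Hilbert–Schmidt, with $\theta_{\rm sum}>0$. If $0<\varepsilon<1$ and $K_\varepsilon<\infty$, then for all $n$ and all symmetric $A$,*
$$\mathbb P_n(A)\le K_\varepsilon^{3/2}\,\pi^n(A)^{(1-\varepsilon)\theta_{\rm sum}} .$$
*In particular, $\theta_{\rm all}=\theta_{\rm sum}$ if every $K_\varepsilon$ is finite.*

This covers chains, such as the Gaussian autoregression, whose density lacks high moments.

**Corollary 1.** *For the stationary Gaussian autoregression with coefficient $\lambda\in(0,1)$, we have $\theta_{\rm all}=(1-\lambda)/(1+\lambda)$. If $A$ is symmetric and $\pi^n(A)\le e^{-x}$ with $x\ge0$, then*
$$\mathbb P_n(A)\le\exp\big(-\theta_{\rm all}\,x+2\sqrt x\big).$$

### 4.3 Small Resamples

**Proposition 1.** *Assume the hypotheses of Theorem 1, and let $0<\theta<1$. Draw $Y_1,\dots,Y_m$ without replacement from $X_1,\dots,X_n$. There are $c,C>0$ such that, for $m\le cn$ and every measurable $A\subset E^m$,*
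$$\big|\mathbb P\big((Y_1,\dots,Y_m)\in A\big)-\pi^m(A)\big|\le C\,\frac mn\,\pi^m(A)^\theta .$$

Any test or interval designed for independent data therefore keeps its level on the subsample, up to $O(m/n)$. No parameter of the chain enters the procedure.

## 5 Applications

**Quantiles and the bootstrap.** Let $0<\theta<\theta_{\rm all}$. Consider a randomized procedure that uses the data only through their empirical distribution. Its conditional failure probability $F$ is symmetric and lies in $[0,1]$. By (3.3),
$$\mathbb P_{\rm chain}(\text{failure})\le C\,\mathbb P_{\rm i.i.d.}(\text{failure})^\theta . \tag{5.1}$$
This applies to U-statistics, M-estimators and their bootstrap versions.

For quantiles, let $\xi_t$ be a fixed real function of $X_t$. Write $G$ for its distribution function and $\bar G$ for the empirical distribution function. Suppose $G(\mu)=u$.

**Corollary 2.** *If $0<\theta<\theta_{\rm all}$, the following hold.*

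1. *$\mathbb P(\sup_y|\bar G(y)-G(y)|>x)\le Ce^{-2\theta nx^2}$ for all $x>0$.*
2. *$\mathbb P\big(\mu\notin[\xi_{(i)},\xi_{(j)})\big)\le C\,\mathbb P\big(\mathrm{Bin}(n,u)\notin[i,j)\big)^\theta$ for $1\le i<j\le n$.*
3. *Take any sequence $m=m_n$. Suppose that, under independent sampling, the conditional distribution function of the Studentized m-out-of-n bootstrap quantile has an expansion with remainder $O_p(r_n)$. Suppose its terms are deterministic or symmetric in the data. Then the same expansion holds for the chain, with remainder $O_p(r_n)$.*

*Proof.* Apply (5.1) to the inequality of Massart (1990), to the number of $\xi_t\le\mu$, and to the event that the remainder exceeds $Mr_n$ in absolute value. ∎

For these chains, part 3 reduces the Edgeworth question of Banerjee and Chakrabarty to the independent case. It concerns the conditional bootstrap law. The sampling law of the full-sample quantile involves the long-run variance, which this bootstrap does not estimate.

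**Random walk MH.** Rejections create ties, so the raw Metropolis–Hastings chain violates condition 1. We therefore use the accepted states $Y_i$ and their holding times $N_i$, as in Douc and Robert (2011). The empirical distribution of the run is $\sum_{i\le n}N_i\delta_{Y_i}/\sum_{i\le n}N_i$, which is symmetric in these pairs.

**Corollary 3.** *Let the target density $g$ be bounded and supported on a compact convex set $E\subset\mathbb R^d$, with $\int_Eg^{-\eta}\,dx<\infty$ for some $\eta>0$. Let the proposal increment have a bounded symmetric density that is bounded away from zero near the origin. Then the stationary chain $(Y_i,N_i)$ has $\theta_{\rm all}>0$. If $\inf_Eg>0$, it has $\theta_{\rm all}=\theta_{\rm sum}$.*

**Offline ergodic MDPs.** Suppose that a fixed policy induces a continuous, strictly positive Lebesgue transition density on $[0,1]^d$. Then $p$ is bounded above and away from zero, so Theorem 1 applies. Corollary 2 and Proposition 1 then hold for the rewards, for any measurable reward function.

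## 6 Conclusion

Under the conditions of Theorem 1, the effective sample size for sums is valid for every statistic of the empirical distribution, and no larger one is. Theorem 2 identifies all stationary Markov chains for which a comparison of this form is possible.

**Limitations and outlook.** We do not decide whether (3.1) holds at the endpoint $\theta=\theta_{\rm sum}$. The constant in Theorem 1 is not explicit, because Lemma 4 uses compactness. Finite-sample use of Theorems 2 and 3 requires bounds on the transition operator. The exact exponent remains open for chains that satisfy the conditions of Theorem 2 but are covered by neither Theorem 1 nor Theorem 3.

## Appendix A. Proof of Theorem 1

We use the interpolation theorems of Riesz–Thorin and Stein (1956), analytic perturbation of a simple eigenvalue (Kato, 1976), and three further published facts.

**(F1)** (Rio, 2009.) If $s\ge2$ and $\mathbb E[V\mid U]=0$, then $\|U+V\|_s^2\le\|U\|_s^2+(s-1)\|V\|_s^2$.

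Let $H$ be a function of independent variables, and let $\Pi_i$ integrate out the $i$-th variable. The Hoeffding components of $H$ are $H_S=\prod_{i\in S}(I-\Pi_i)\prod_{i\notin S}\Pi_i\,H$. Applying (F1) to one coordinate at a time gives
$$\|H\|_s^2\le\sum_S(s-1)^{|S|}\|H_S\|_s^2. \tag{A.1}$$

**(F2)** (Beckner, 1975.) If $1\le a\le b$, a tensor product of contractions from $L^a$ to $L^b$ is a contraction from $L^a$ to $L^b$.

**(F3)** (Agrawal, 2020.) Let $w$ be the empirical law of $n$ independent draws from a law $\pi$ on $d$ points. Then $\mathbb E\,e^{tn\mathrm{KL}(w\|\pi)}\le(1-t)^{-(d-1)}$ for $0\le t<1$.

We state four lemmas, deduce the theorem, and then prove the lemmas.

For the first lemma, $p$ may be any complex $L^2$ kernel that integrates to one in each variable and has $\lambda<1$. For $x,y\in E^N$ and a uniform permutation $\tau\in S_N$, put
$$w_\tau(x,y)=\prod_{t=1}^Np(x_t,y_{\tau(t)}),\qquad M(x,y)=\mathbb E_\tau\, w_\tau(x,y).$$
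For $k\ge2$, split $u\in E^{kN}$ into the *layers* $x^j=(u_j,u_{j+k},\dots,u_{j+(N-1)k})$, where $1\le j\le k$. Given a function $h$ on $E$, let $L^h$ be the average of $h(u_{kN})\prod_{t<kN}p(u_t,u_{t+1})$ over all permutations within the layers. Let
$$D=\frac1N\sum_{i=1}^N|h(x^k_i)|\,\Pi_i,$$
where $\Pi_i$ integrates out $x_i^k$.

**Lemma 1.** *There is a function $W\ge|M|$ on $E^N\times E^N$, with $\|W\|_2^2\le K$, that has the following properties.*

*(a) For $j<k$ put $M_j=M(x^j,x^{j+1})$ and $W_j=W(x^j,x^{j+1})$. Put $M_k=DM(x^k,x^1)$ and $W_k=DW(x^k,x^1)$. If $k=2$ or $p\ge0$, then for all $a\ne b$,*
$$|L^h|\le W_aW_b\prod_{j\ne a,b}M_j .$$

*(b) If $n\in\{2N,2N+1\}$, $s\ge2$ and $A\subset E^n$ is symmetric, then*
$$\Big|\int_A\prod_{t<n}p(u_t,u_{t+1})\,d\pi^n\Big|\le\|p\|_s\|W\|_s^2\,\pi^n(A)^{1-2/s}.$$
*In particular, the left side is at most $K^{3/2}$.*

**Lemma 2.** *Let $\beta\ge2$ and $0<\delta<1$. Let $p,\tilde p$ be transition densities with $\tilde p\ge\delta$ and $\|p-\tilde p\|_{2\beta}\le\delta/(200\beta)$. Then $\mathbb P^p_n(A)\le2\,\mathbb P_n^{\tilde p}(A)^{1-1/\beta}$ for all symmetric $A$.*

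**Lemma 3.** *Let $p$ be a transition density that is constant on products of cells of a finite partition, with $0<\delta\le p\le\Delta$. If (3.2) holds with exponent $\theta$, then (3.1) holds with every exponent $\theta_0\in(0,\theta)$. The constant depends only on $\delta,\Delta,\theta,\theta_0$ and the cell probabilities.*

**Lemma 4.** *Assume the hypotheses of Theorem 1, and let $0<\theta<\theta_{\rm sum}$. There are $s<\infty$ and $\eta>0$ such that every transition density $k$ with $\|k-p\|_s<\eta$ satisfies (3.2) with exponent $\theta$.*

*Proof of Theorem 1.* Theorem 2, whose proof uses only Lemma 1 among these lemmas, gives $\theta_{\rm all}>0$. We already know that $\theta_{\rm all}\le\theta_{\rm sum}$.

Fix $0<\theta<\theta_1<\theta_2<\theta_3<\theta_{\rm sum}$, and $\beta\ge2$ with $\theta_2(1-1/\beta)\ge\theta_1$. Take $s$ and $\eta$ from Lemma 4 for the exponent $\theta_3$. Put $p_z=1+z(p-1)$, and choose $z_0\in(0,1)$ with $\|p_{z_0}-p\|_s<\eta/2$. For $n\ge2$ and symmetric $A$, define
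$$\varphi(z)=\int_A\prod_{t<n}p_z(u_t,u_{t+1})\,d\pi^n .$$

**Step I.** Let $0<\delta<1-z_0$. By martingale convergence, there is a finite partition for which the average $\bar p$ of $p$ over products of cells satisfies
$$\|p-\bar p\|_s<\eta/2,\qquad\|p-\bar p\|_{2\beta}\le\delta/(200\beta).$$
For $z\in[z_0,1-\delta]$, the transition density $\bar p_z=1+z(\bar p-1)$ lies between $\delta$ and $\max\bar p$. It is within $\eta$ of $p$ in $L^s$. By Lemmas 4 and 3, it satisfies (3.1) with exponent $\theta_2$, uniformly in $z$. Lemma 2, applied to $p_z$ and $\bar p_z$, gives
$$0\le\varphi(z)\le C_\delta\,\pi^n(A)^{\theta_1},\qquad z\in[z_0,1-\delta]. \tag{A.2}$$

**Step II.** Fix $R>1$ with $R\lambda<1$. The singular values of $zB$ are $|z|\lambda_i$. Lemma 1(b) therefore gives $|\varphi(z)|\le C$ for all complex $|z|\le R$.

**Step III.** Write the interval in (A.2) as $[a-b,a+b]$. Define $\varrho>1$ by $(\varrho+\varrho^{-1})/2=R$. The map $w\mapsto a+b(w+w^{-1})/2$ sends the unit circle onto this interval. It sends the annulus $1\le|w|\le\varrho$ into the disc $|z|\le R$.

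The point $z=1$ has a preimage $w_\delta>1$, and $w_\delta\to1$ as $\delta\to0$. For small $\delta$, Hadamard's three-circles theorem gives
$$\mathbb P_n(A)=\varphi(1)\le C^{\omega}\big(C_\delta\,\pi^n(A)^{\theta_1}\big)^{1-\omega},\qquad\omega=\frac{\log w_\delta}{\log\varrho}.$$
Choose $\delta$ so that $(1-\omega)\theta_1\ge\theta$. This choice does not depend on $n$ or $A$, so (3.1) holds. ∎

### A.1 Proof of Lemma 1

Let $\rho$ be the action of $S_N$ on $V=\{v\in\mathbb R^N:\sum v_i=0\}$. Let $\rho_r$ be its $r$-th exterior power, for $0\le r<N$. These are orthogonal representations, and
$$N\,\mathbf 1\{\sigma\text{ is an $N$-cycle}\}=\det(I-\rho(\sigma))=\sum_{r}(-1)^r\operatorname{tr}\rho_r(\sigma). \tag{A.3}$$
Indeed, a permutation with several cycles fixes a nonzero vector of $V$. An $N$-cycle has the nontrivial $N$-th roots of unity $\zeta$ as its eigenvalues, and $\prod_\zeta(1-\zeta)=N$.

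With $\|\cdot\|_F$ denoting the Frobenius norm, define
$$\mathcal M_r(x,y)=\mathbb E_\tau\big[w_\tau(x,y)\rho_r(\tau)\big],\qquad W^2=\sum_r\|\mathcal M_r\|_F^2 .$$
Since $\mathcal M_0=M$, we have $W\ge|M|$.

**Second moment.** Write $M^{(N)}$ for $M$, with $M^{(0)}=1$. For $x,y\in E^r$ let $\Delta_r(x,y)=\det(p(x_i,y_j))/r!$.

Replace $\rho_r$ in the definition of $\mathcal M_r$ by the action on $\Lambda^r\mathbb R^N$. The entries of the resulting matrix are indexed by sets $I,J$ of size $r$, and they equal
$$\binom Nr^{-1}\Delta_r(x_I,y_J)\,M^{(N-r)}(x_{I^c},y_{J^c}).$$
There is an orthogonal decomposition $\Lambda^r\mathbb R^N\cong\Lambda^rV\oplus\Lambda^{r-1}V$. Summing the squared entries over $I,J,r$ and integrating therefore gives
$$2\|W\|_2^2=\sum_{r=0}^N\|\Delta_r\|_2^2\,\|M^{(N-r)}\|_2^2 .$$

The functions $\Delta_r$ and $M^{(N)}$ are the kernels of the antisymmetric and symmetric tensor powers of $P$. Put $\lambda_0=1$. Their singular values are products of the $\lambda_i$, without and with repetition respectively. Hence
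$$\sum_r\|\Delta_r\|_2^2\le2\prod_{i\ge1}(1+\lambda_i^2),\qquad\|M^{(N)}\|_2^2\le\prod_{i\ge1}(1-\lambda_i^2)^{-1}.$$
The second bound is the one of Bai and Hsing (2005). Together they give $\|W\|_2^2\le K$.

**Part (a).** Let $\sigma_j$ be the order in which layer $j$ is visited, and let $\mathsf c(t)=t+1$ modulo $N$. Set
$$\tau_j=\sigma_{j+1}\sigma_j^{-1}\quad(j<k),\qquad\tau_k=\sigma_1\mathsf c\,\sigma_k^{-1},\qquad i=\sigma_k(N).$$
Then $\tau_k\cdots\tau_1=\sigma_1\mathsf c\,\sigma_1^{-1}$ is an $N$-cycle.

The path can be recovered from $(\tau_1,\dots,\tau_k,i)$, because it starts at $\sigma_1(1)=\tau_k(i)$. There are $(N!)^k$ tuples whose product is an $N$-cycle, so this correspondence is a bijection.

The path uses every edge of $\tau_k$ except the one leaving $i$. Integrating out $x_i^k$ removes exactly that factor. Thus
$$L^h=\mathbb E_{\tau_1,\dots,\tau_k}\Big[N\mathbf 1\{\tau_k\cdots\tau_1\text{ is an $N$-cycle}\}\prod_{j<k}w_{\tau_j}(x^j,x^{j+1})\cdot\frac1N\sum_ih(x_i^k)\,\Pi_iw_{\tau_k}(x^k,x^1)\Big].$$
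Put $\mathcal M'_r=N^{-1}\sum_ih(x^k_i)\Pi_i\mathcal M_r(x^k,x^1)$. By (A.3),
$$L^h=\sum_r(-1)^r\operatorname{tr}\big[\mathcal M_r'\,\mathcal M_r(x^{k-1},x^k)\cdots\mathcal M_r(x^1,x^2)\big].$$
Bound factors $a$ and $b$ in Frobenius norm and the others in operator norm. When $p\ge0$, the operator norm of factor $j$ is at most $M_j$. The triangle inequality gives $(\sum_r\|\mathcal M_r'\|_F^2)^{1/2}\le W_k$. Cauchy–Schwarz in $r$ now proves (a).

**Part (b).** Take $k=2$. Let $h=1$ if $n$ is even, and $h=p(\cdot,u_n)$ if $n$ is odd. By the symmetry of $A$, the integral equals $\int_AL^h\,d\pi^n$.

The factors $h(x_i^2)$ and $\Pi_iW$ depend on disjoint sets of variables, and $\|p\|_s\ge1$. Hence $\|W_2\|_s\le\|p\|_s\|W\|_s$. Part (a) and Hölder's inequality finish the proof. ∎

### A.2 Proof of Lemma 2

Write $\tilde p=(1-\delta)k+\delta$ and $p=(1-\delta)k+\delta(1+b)$. Here $k$ is a transition density, $b=(p-\tilde p)/\delta$ has mean zero in each variable, and $\epsilon:=\|b\|_{2\beta}\le1/(200\beta)$.

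Generate the $\tilde p$-chain by cutting each link independently with probability $\delta$ and running independent stationary $k$-chains on the segments $\omega_1,\dots,\omega_J$. Given $J$, the segments are exchangeable. Reordering them does not affect $A$. Expanding the product of the factors $p$ therefore gives $\mathbb P^p_n(A)=\mathbb E^{\tilde p}[\mathbf 1_AH]$, where
$$H=\mathbb E_{\sigma\in S_J}\prod_{t<J}\Big(1+b\big(\operatorname{end}\omega_{\sigma(t)},\operatorname{start}\omega_{\sigma(t+1)}\big)\Big).$$
By Hölder's inequality, it suffices to prove $\|H\|_\beta\le2$ conditionally on the segment lengths. Under this conditioning the segments are independent, and each endpoint has law $\pi$.

Expand the product over sets $T$ of edges of the path $1,\dots,J$. The empty set contributes $1$. Suppose that $T$ has $\ell\ge1$ edges, forming $j$ maximal runs. The factors with odd $t$ are independent, and so are those with even $t$. By Cauchy–Schwarz, the term has $L^\beta$ norm at most $\epsilon^\ell$.

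Its Hoeffding component on a set $S$ of size $d$ has norm at most $2^d\epsilon^\ell$. This component vanishes unless $\sigma^{-1}S$ consists of vertices covered by $T$ and contains both ends of every run. In particular, $2j\le d\le2\ell$.

For each $T$ there are at most $2^\ell$ such values of $\sigma^{-1}S$, each with probability $\binom Jd^{-1}$. There are at most $\binom Jj2^\ell$ sets $T$ with given $j$ and $\ell$. We use the elementary bounds
$$\sum_{j\le d/2}\binom Jj\le(2eJ/d)^{d/2},\qquad\binom Jd\ge(J/d)^d. \tag{A.4}$$
They give $H_\emptyset=1$, $H_S=0$ for $|S|=1$, and for $d\ge2$,
$$\|H_S\|_\beta\le\binom Jd^{-1}2^{d+1}(4\epsilon)^{d/2}(2eJ/d)^{d/2},\qquad\sum_{|S|=d}\|H_S\|_\beta^2\le4(32e\epsilon)^d .$$
Since $32e\beta\epsilon\le1/2$, inequality (A.1) yields $\|H\|_\beta^2\le1+4\sum_{d\ge2}2^{-d}=3$. ∎

### A.3 Proof of Lemma 3

The density of $\mathbb P_n$ depends only on the cell labels. Its symmetrization $L$ therefore depends only on the vector $w$ of cell frequencies. Let there be $d$ cells, with probabilities $\pi_a>0$. We claim that
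$$L(w)\le Ce^{(1-\theta)n\mathrm{KL}(w\|\pi)}. \tag{A.5}$$
By (F3), this bounds $\|L\|_{1/(1-\theta_0)}$ uniformly in $n$, and Hölder's inequality then proves the lemma.

Fix $w$, and put $f_a=(w_a/\pi_a)^\theta$, so that $\|f\|_{1/\theta}=1$. The numbers $z_n=\mathbb E\prod_{t\le n}f(X_t)$ satisfy $z_{n+k}\ge\delta z_nz_k$. Together with (3.2), this gives $z_n\le1/\delta$. Let $\mathbb Q$ be the law of the path tilted by $\prod_t f(X_t)$. Then
$$\mathbb P_n(w)\le\delta^{-1}e^{-\theta n\mathrm{KL}(w\|\pi)}\,\mathbb Q(w). \tag{A.6}$$

We bound $\mathbb Q(w)$ by anti-concentration of the histogram, an idea also used by Tang and Polyanskiy (2023). Under $\mathbb Q$, the labels at odd times are independent given those at even times. Each equals $a$ with conditional probability at least
$$(\delta/\Delta)^2\pi_af_a\ge c_0w_a,\qquad c_0=(\delta/\Delta)^2\min_b\pi_b .$$
We may therefore generate $N\sim\mathrm{Bin}(\lceil n/2\rceil,c_0)$ of these labels as independent draws from $w$, independently of the other labels. Let $m_N$ be the multinomial mass function with $N$ trials and probabilities $w$. Then $\mathbb Q(w)\le\mathbb E\max_v m_N(v)$.

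Represent the multinomial law as independent Poisson variables conditioned on their sum. Stirling's formula gives, with constants depending only on $d$,
$$\max_v m_N(v)\le C\sqrt{1+N}\prod_a(1+Nw_a)^{-1/2},\qquad m_n(nw)\ge c\sqrt{1+n}\prod_a(1+nw_a)^{-1/2}.$$
Hence
$$\mathbb Q(w)\le C\,m_n(nw)\,\mathbb E\Big(\frac{1+n}{1+N}\Big)^{d/2}\le C\,m_n(nw),$$
because $\mathbb P(N<c_0n/4)$ is exponentially small. Finally, $m_n(nw)=e^{n\mathrm{KL}(w\|\pi)}\pi^n(w)$. Substituting in (A.6) proves (A.5). ∎

### A.4 Proof of Lemma 4

Put $a=1/\theta$. Choose $b$ with $1/\theta_{\rm sum}<b<a$, and $v$ with $1<v<\min(b,2)$. Define $s$ by $2/s=1-1/v$.

Multiplication by $f\in L^v$, written $D_f$, maps $L^s$ to $L^{s'}$ with norm at most $\|f\|_v$. A kernel $k\in L^s$ defines an operator $P_k:L^{s'}\to L^s$ with norm at most $\|k\|_s$. This operator is compact, since step kernels are dense. Let $r(k,f)$ be the spectral radius of $P_kD_f$ on $L^s$. It is continuous in $(k,f)$, because the spectral radius is continuous on compact operators.

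**The bound at $p$.** We first show that
$$r(p,f)\le\|f\|_b\qquad\text{for }0\le f\in L^b. \tag{A.7}$$
By continuity we may take $f$ bounded. Let $PD_fh=\zeta h$, with $\zeta\ne0$ and $h\ne0$. Since $p$ has all moments, $h\in L^t$ for every $t<\infty$. Thus
$$|\zeta|^n\|h\|_1\le\mathbb E\Big[|h(X_n)|\prod_{i\le n}f(X_i)\Big]\le\|h\|_t\Big(\mathbb E\prod_{i\le n}f(X_i)^{t'}\Big)^{1/t'}.$$
By (3.2), $|\zeta|\le\|f\|_{bt'}$. Letting $t\to\infty$ proves (A.7).

Suppose that the lemma fails. The left side of (3.2) for the density $k$ is at most $r(k,f)$. So there are transition densities $k_j\to p$ in $L^s$, and bounded $f_j\ge0$, with
$$r(k_j,f_j)>\|f_j\|_a=1 .$$

**The functions $f_j$ approach one.** Pass to a subsequence along which $f_j\to f$ weakly in $L^a$. For fixed $\ell$,
$$(P_{k_j}D_{f_j})^{\ell-1}P_{k_j}\longrightarrow(PD_f)^{\ell-1}P$$
in operator norm from $L^{s'}$ to $L^s$. To see this, replace all the kernels by a fixed step kernel close to $p$. The error is uniformly small for large $j$, and the resulting operator depends on $f_j$ only through finitely many cell integrals.

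Since $\|f_j\|_v\le1$, it follows that $\limsup_jr(k_j,f_j)\le\|(PD_f)^{\ell-1}P\|^{1/\ell}$. Letting $\ell\to\infty$ and using (A.7), we obtain
$$1\le r(p,f)\le\|f\|_b\le\|f\|_a\le1 .$$
Thus $f=1$. By uniform convexity, $f_j\to1$ strongly in $L^a$. Now rescale so that $\|f_j\|_b=1$. We still have $f_j\to1$ in $L^a$ and $r(k_j,f_j)>\|f_j\|_a$.

**Second-order comparison.** On $L^s$, the eigenvalue $1$ of $P$ is simple, and the rest of the spectrum has modulus at most $\lambda$. Hence $r(k,f)$ is real analytic near $(p,1)$ in $L^s\times L^v$.

For a transition density $k$ near $p$, we have $r(k,1)=1$, and the derivative in $f$ at $1$ is $g\mapsto\int g\,d\pi$. Neither depends on $k$. The second derivative is locally Lipschitz in $k$, so Taylor's formula gives
$$|r(k,f)-r(p,f)|\le C\|k-p\|_s\|f-1\|_v^2 .$$
Together with (A.7), this yields
$$\|f_j\|_a-1<C\|k_j-p\|_s\,\|f_j-1\|_v^2. \tag{A.8}$$

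On the other hand, for $x\ge0$,
$$x^a-1-\tfrac ab(x^b-1)\ge c\min(|x-1|^2,|x-1|^v).$$
Let $\mu_j=\int\min(|f_j-1|^2,|f_j-1|^v)\,d\pi$. Then $\|f_j\|_a^a-1\ge c\mu_j$, so $\mu_j\to0$. For large $j$,
$$\|f_j-1\|_v\le\mu_j^{1/2}+\mu_j^{1/v}\le2\mu_j^{1/2}.$$
Therefore $\|f_j\|_a-1\ge c\|f_j-1\|_v^2$, which contradicts (A.8). ∎

## Appendix B. Proof of Theorem 2

### B.1 Sufficiency

Both $P^\ell$ and its adjoint map $L^2$ to $L^q$ with norm at most $H$. By (F1),
$$\|P^jf\|_q^2\le(\Pi f)^2+(q-1)H^2\lambda^{2(j-\ell)}\|f-\Pi f\|_2^2\le\|f\|_2^2,$$
and the same bound holds for $P^{*j}$.

Write $n=kN+n_0$ with $0\le n_0<k$, and first suppose $N\ge1$. Shuffle each layer of $(X_1,\dots,X_{kN})$ independently. The result has the density $L=L^1$ of Lemma 1.

Fix an index $a$, and let $b=a+j+1$ modulo $k$. Integrating the bound of Lemma 1(a) over all layers except $a$ and $a+1$ gives
$$\mathbb P(W_a>t)\le\int W_a\mathbf 1\{W_a>t\}\,R,\qquad R=(A_1\otimes A_2^*)W_b .$$
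Here each of $A_1$ and $A_2$ is a composition of $j$ of the kernels $M_i$.

The operator with kernel $M$ is $SP^{\otimes N}$, where $S$ is symmetrization. The operators $S$ and $D=N^{-1}\sum_i\Pi_i$ are self-adjoint and contract $L^q$. They commute with each other and with $P^{\otimes N}$. Up to these contractions, $A_1$ and $A_2^*$ are therefore $(P^j)^{\otimes N}$ and $(P^{*j})^{\otimes N}$.

By (F2), $\|R\|_q\le\|W_b\|_2\le K^{1/2}$. Hölder's inequality now gives
$$\mathbb P(W_a>t)\le K^{1/2}\big(t^{q'-2}K\big)^{1/q'}\le K^{3/2}t^{-\gamma}.$$
For each of the last $n_0$ links, $\mathbb P(p(X_i,X_{i+1})>t)\le K/t$.

Lemma 1(a) also gives $L\le\prod_aW_a$. Outside the exceptional events above, the law of the shuffled layers and the last $n_0$ states is therefore dominated by $t^{k+n_0}\pi^n$. For $t\ge1$ and symmetric $A$, it follows that
$$\mathbb P_n(A)\le2kK^{3/2}t^{-\gamma}+t^{2k}\pi^n(A).$$
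If $N=0$, the same bound follows from the estimate for single links. Take $t=\pi^n(A)^{-1/(2k+\gamma)}$, or let $t\to\infty$ if $\pi^n(A)=0$. ∎

### B.2 Necessity

Assume (3.1).

**Step I: a density exists.** Apply (3.1) with $n=2$ to the union of a set and its transpose. This shows that $p$ exists and that $\mathbb P_2(p>t)\le Ct^{-\theta}$. Hence $p\in L^r$ for $r=1+\theta/2$.

**Step II: condition 3.** Choose $\ell$ with $\theta(\ell+1)\ge3$. Let $U,V\subset E$ and $\epsilon=\max(\pi(U),\pi(V))>0$. For $0<i<\ell$, put $V_i=\{P^{\ell-i}\mathbf 1_V\ge\sqrt\epsilon\}$. Then $\pi(V_i)\le\sqrt\epsilon$, and the Markov property gives
$$\mathbb P(X_0\in U,\ X_i\notin V_i,\ X_\ell\in V)\le\epsilon^{3/2}.$$
By (3.1), the probability that $X_0,\dots,X_\ell$ all lie in $U\cup V\cup\bigcup_iV_i$ is at most $C\epsilon^{3/2}$. Therefore $\langle\mathbf 1_U,P^\ell\mathbf 1_V\rangle\le C\epsilon^{3/2}$.

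The same inner product is at most $\min(\pi(U),\pi(V))$. A geometric mean with weights $2/5$ and $3/5$ gives
$$\langle\mathbf 1_U,P^\ell\mathbf 1_V\rangle\le C\big(\pi(U)\pi(V)\big)^{3/5}.$$
Markov's inequality gives $\int_0^\infty\pi(|f|>t)^{3/5}dt\le C\|f\|_{7/4}$. Integrating over level sets shows that $P^\ell$ maps $L^{7/4}$ boundedly to $L^{7/3}$.

**Step III: no centered function keeps its norm.** Suppose that $g\ne0$ is real and centered, with $\|Pg\|_2=\|g\|_2$. Then $g(X_{t+1})=Pg(X_t)$ almost surely. Put $f=g-Pg$.

If $f\ne0$, then $\sum_{t\le n}f(X_t)=g(X_1)-Pg(X_n)$. The symmetric event $|\sum_tf(X_t)|\le n^{1/4}$ then has probability tending to one under the chain and to zero under $\pi^n$. If $f=0$, the same is true of the event $g(X_1)=\dots=g(X_n)$. Both cases contradict (3.1).

**Step IV: geometric decay.** Let $p_i$ be the density of $P^i$. The operator with kernel $p_\ell\mathbf 1\{p_\ell>t\}$ is bounded from $L^{7/4}$ to $L^{7/3}$, uniformly in $t$. Its norm from $L^\infty$ to $L^1$ tends to zero as $t\to\infty$. By interpolation, its norm on $L^2$ tends to zero as well.

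Thus $P^\ell$ and $B^\ell$ are compact. Step III, applied to real and imaginary parts, shows that $B^\ell$ has no eigenvalue of modulus one. Hence $\|B^i\|$ decays geometrically on $L^2$. By interpolation with $L^1$, it does so on $L^r$ too.

**Step V: the long-run covariance.** Put $\Gamma=\sum_{i\ge1}(B^i+B^{*i})$. Take bounded, centered, orthonormal functions $f_1,\dots,f_d$, and a symmetric matrix $T$ with $\|T\|_F=1$. Let
$$Z_a=n^{-1/2}\sum_{t\le n}f_a(X_t),\qquad F=Z^\top TZ-\operatorname{tr}T .$$
Under the chain, $\mathbb EF\to\sum_{a,b}T_{ab}\langle f_a,\Gamma f_b\rangle$.

Under $\pi^n$, the moments of $F$ converge to those of $\sum_at_a(G_a^2-1)$, where the $G_a$ are independent standard normal variables and $\sum_a t_a^2=1$. By (F1), these moments are bounded independently of $d$ and $T$. Inequality (3.3) then shows that $\Gamma$ is Hilbert–Schmidt. We write $\Gamma$ also for its kernel.

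**Step VI: conditions 1 and 2.** Choose $i_0\ge1$ so that $J=\sum_{i\ge i_0}B^i$ has norm at most $1/4$ on both $L^2$ and $L^r$. Let $J$ act on the first variable of a kernel. Then $Jp=\sum_{i>i_0}(p_i-1)$ in $L^r$, and so
$$0\le p\le\sum_{i=1}^{i_0}(p_i+p_i^\top)=2i_0+\Gamma-Jp-(Jp)^\top .$$
For $t>0$, define
$$\mathcal N_t(k)=\inf\{\|k_1\|_2+t\|k_2\|_r:\ k=k_1+k_2\}.$$
This norm is monotone in $|k|$ and invariant under transposition. It is finite at $p$ by Step I. Therefore
$$\mathcal N_t(p)\le2i_0+\|\Gamma\|_2+\tfrac12\mathcal N_t(p),$$
and $\mathcal N_t(p)$ is bounded in $t$. Letting $t\to\infty$ exhibits $p$ as an $L^r$ limit of functions bounded in $L^2$. By Fatou's lemma, $p\in L^2$.

Finally, $B$ is now compact, so it attains its norm. Step III gives $\lambda<1$. ∎

## Appendix C. Proof of Theorem 3

**Lemma 5.** *For a positive chain and $0<\theta<1$, condition (3.2) holds if and only if $\langle h,Ph\rangle\le\|h\|_r^2$ for all $h\in L^2$, where $r=2/(1+\theta)$.*

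*Proof.* For bounded $f\ge0$, put $T=D_{\sqrt f}PD_{\sqrt f}$. This operator is positive semidefinite, and $\mathbb E\prod_{t\le n}f(X_t)=\langle\sqrt f,T^{n-1}\sqrt f\rangle$.

If the stated inequality holds, Hölder's inequality gives
$$\langle g,Tg\rangle\le\|g\sqrt f\|_r^2\le\|g\|_2^2\|f\|_{1/\theta}.$$
This proves (3.2).

For the converse, it suffices to treat bounded $h\ge0$ with $\|h\|_r=1$. Take $f=h^{r\theta}$ and $g=h^{r/2}$. Then $\|f\|_{1/\theta}=\|g\|_2=1$, $g\sqrt f=h$ and $g\le C\sqrt f$. Jensen's inequality for the spectral measure gives
$$\langle h,Ph\rangle^{n-1}\le\langle g,T^{n-1}g\rangle\le C^2\,\mathbb E\prod_{t\le n}f(X_t).$$
Taking $n$-th roots and using (3.2) gives $\langle h,Ph\rangle\le1$. ∎

*Proof of Theorem 3.* The case $n=1$ is trivial. Fix $0<\theta<\theta_{\rm sum}$ and put $q=2/(1-\theta)$. By Lemma 5 and duality, $\|P^{1/2}\|_{2\to q}\le1$.

Apply Stein interpolation to $P^{z/2}$, defined to be zero on $\ker P$. It shows that $T=P^{(1-\varepsilon)/2}$ is a contraction from $L^2$ to $L^s$, where
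$$\frac1s=\frac\varepsilon2+\frac{1-\varepsilon}q,\qquad\text{that is,}\qquad1-\frac2s=(1-\varepsilon)\theta .$$

Let $\tilde p$ be the kernel of $P^\varepsilon$. It may change sign, but it integrates to one in each variable. We have $p=(T\otimes T)\tilde p$. Consequently, each entry of $\mathcal M_r$ is $T^{\otimes2N}$ applied to the corresponding entry built from $\tilde p$.

Let $\widetilde W$ be the function of Lemma 1 for $\tilde p$. The triangle inequality in $L^{s/2}$, followed by (F2), gives
$$\|W\|_s^2\le\sum_{r,\alpha,\beta}\|(\mathcal M_r)_{\alpha\beta}\|_s^2\le\|\widetilde W\|_2^2\le K_\varepsilon .$$
Likewise, $\|p\|_s\le\|\tilde p\|_2\le K_\varepsilon^{1/2}$. Apply Lemma 1(b), and let $\theta\uparrow\theta_{\rm sum}$. ∎

## Appendix D. Proofs of Proposition 1 and the Corollaries

### D.1 Proof of Proposition 1

Choose $\beta\ge2$ with $1-1/\beta\ge\theta$. By interpolation between $L^2$ and $L^\infty$, the norm of $B^i$ on $L^{2\beta}$ decays geometrically. Hence $\kappa=1+\sum_{i\ge1}\|p_i-1\|_{2\beta}$ is finite, where $p_i$ is the density of $P^i$.

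Let $L$ be the density of the subsample. Its Hoeffding component $g_d$ on any $d\ge1$ coordinates is obtained by symmetrizing
$$\binom nd^{-1}\sum_{t_1<\dots<t_d}\ \prod_{i<d}p_{t_{i+1}-t_i}(y_i,y_{i+1})$$
and centering in every variable.

Expand each factor as $1+(p_i-1)$. Only edge sets that cover all $d$ vertices survive the centering. There are at most $2^d$ such sets, and each has $j\le d/2$ runs. The starting times of the runs can be chosen in at most $\binom nj$ ways. By the odd–even argument of Lemma 2, summing the $L^\beta$ norms over the gaps within runs contributes at most $\kappa^d$.

Thus $g_1=0$, and by (A.4),
$$\|g_d\|_\beta\le\binom nd^{-1}(4\kappa)^d(2en/d)^{d/2},\qquad\binom md\|g_d\|_\beta^2\le\Big(\frac{32e\kappa^2m}n\Big)^d .$$
If $32e\beta\kappa^2m/n\le1/2$, then (A.1) gives $\|L-1\|_\beta\le Cm/n$. Hölder's inequality completes the proof. ∎

### D.2 Proof of Corollary 1

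The chain is positive, with $\lambda_i=\lambda^i$. Nelson's theorem (1973) states that $\|P^{1/2}\|_{r\to2}\le1$ exactly when $\lambda\le r-1$. By Lemma 5,
$$\theta:=\theta_{\rm sum}=\frac{1-\lambda}{1+\lambda}.$$
Put $u=\log(1/\lambda)$, so that $\theta=\tanh(u/2)\le u/2$. We have $\int_0^\infty\log\coth(t/2)\,dt=2\sum_{j\text{ odd}}j^{-2}<5/2$. Comparing the sum with this integral gives
$$\tfrac32\log K_\varepsilon=\tfrac32\sum_{i\ge1}\log\coth(\varepsilon ui)\le\frac{15}{8\varepsilon u}\le\frac1{\varepsilon\theta}.$$
Theorem 3 now yields $\theta_{\rm all}=\theta$ and
$$\mathbb P_n(A)\le\exp\Big(-\theta x+\varepsilon\theta x+\frac1{\varepsilon\theta}\Big).$$
If $\theta\sqrt x>1$, take $\varepsilon=1/(\theta\sqrt x)$. Otherwise the claimed bound is at least one. ∎

### D.3 Proof of Corollary 3

Let $\kappa$ be the increment density, with $\kappa\ge b>0$ on the ball of radius $\epsilon$. The acceptance probability satisfies
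$$a(x)\ge\frac b{\|g\|_\infty}\int_{|y-x|<\epsilon}g(y)\,dy .$$
The right side is continuous and positive on the compact set $E$. So $a$ is bounded away from zero.

The chain $(Y_i)$ is reversible with invariant density $ag/\bar a$, where $\bar a=\int ag\,dx$. Relative to this law, its transition density is
$$p(x,y)=\frac{\bar a\,\kappa(y-x)}{a(x)a(y)\max(g(x),g(y))}.$$
Given the $Y_i$, the holding times are independent and geometric with parameters $a(Y_i)$. The chain of pairs therefore has the same transition density relative to its own invariant law.

Since $p(x,y)\le C(g(x)g(y))^{-1/2}$, we have
$$\|p\|_{2+2\eta}^{2+2\eta}\le C\Big(\int_Eg^{-\eta}\,dx\Big)^2<\infty .$$
This gives conditions 1 and 3 of Theorem 2.

If $\|Pf\|_2=\|f\|_2$, then $f(y)=Pf(x)$ for almost all $x,y\in E$ with $|x-y|<\epsilon$. Thus $f$ is almost everywhere locally constant, and hence constant because $E$ is convex. Since $B$ is compact, it follows that $\lambda<1$. Theorem 2 now applies. If $\inf_Eg>0$, then $p$ is bounded and Theorem 1 applies. ∎
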